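# SATURATION OF MODIFIED TIKHONOV REGULARIZATION AND THE GEOMETRY OF THE DATA SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask in which data spaces Neubauer's modified Tikhonov method can have a worst-case Bregman error of smaller order than $\delta$. We assume a doubling condition on the Bregman distance, a standard bound on the nonlinearity, an ill-posed linearization, and that the solution does not minimize the penalty. Then the rate $o(\delta)$ is impossible in uniformly convex data spaces. For noise of size at most $\theta\delta$, $\theta<1$, and problems with dense linearized range and a small source element, a separable infinite-dimensional data space always yields the rate $o(\delta)$ if and only if its norm is $\theta$-Lipschitz weak* Kadec–Klee. Up to renorming, these are the subspaces of $c_0$.

**1. Introduction.** Let $F:\mathcal D(F)\subset X\to Y$ be an operator between real Banach spaces. We are interested in a solution $x^\dagger$ of the ill-posed equation

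$$F(x)=y, \tag{1.1}$$

given data $y^\delta$ with $\|y-y^\delta\|\le\delta$. In Tikhonov regularization one minimizes

$$\tfrac1p\|F(x)-y^\delta\|^p+\alpha R(x) \tag{1.2}$$

with a convex penalty $R$. Under the usual source condition the Bregman distance to $x^\dagger$ is $O(\delta)$ [3]. Stronger conditions give enhanced rates up to $O(\delta^{4/3})$ [8, 12, 15], provided that $\alpha$ is adapted to them.

Neubauer [16] proposed to minimize instead

$$f_\beta^\delta(x):=\big|\,\|F(x)-y^\delta\|-\delta\,\big|^p+\beta R(x). \tag{1.3}$$

He obtained the rate $O(\delta)$ for any choice $\beta=O(\delta^p)$. By analogy with the discrepancy principle in Hilbert spaces, he expected that the enhanced rates are out of reach for this method.

In Hilbert spaces, saturation of the discrepancy principle was proved by Groetsch [11] for compact linear operators, and by Scherzer [18] and Jin [13] for nonlinear ones. Jin needs either a range invariance condition, or a Lipschitz derivative together with a small source element. These proofs rest on spectral theory. In Banach spaces, Grasmair [8] gave sufficient conditions for enhanced rates of (1.2), and Flemming [5] proved a converse result for linear problems in a skewed Bregman distance. We know of no saturation theorem for (1.3) in Banach spaces.

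The functional (1.3) draws $F(x)$ to a sphere around $y^\delta$, so the shape of this sphere should matter. We therefore ask: *which norms on $Y$ make the method saturate?*

In Section 2 we confirm Neubauer's expectation for uniformly convex $Y$ under conditions (A1)–(A4) below, which contain no source condition. For linear problems we also show that the source condition is necessary for the rate $O(\delta)$. In Section 3 the space $Y$ is arbitrary, but we assume a source condition, a dense range, and that $\delta$ overestimates the noise by a fixed factor. We characterize the enhanced rates, as well as the separable spaces in which saturation at order $\delta$ never occurs. The latter are the spaces used by Godefroy, Kalton and Lancien [7] in the Lipschitz classification of subspaces of $c_0$. An example shows that reflexivity of $Y$ alone does not imply saturation. The last section treats nonlinear integral equations.

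**2. Saturation in uniformly convex data spaces.** For all $\delta>0$ and $y^\delta$ we fix an element $x^\delta\in\mathcal D(F)$ with

$$f_\beta^\delta(x^\delta)\le f_\beta^\delta(x)+\eta\qquad\text{for all }x\in\mathcal D(F). \tag{2.1}$$

It exists if $\eta>0$. For $\eta=0$ we assume existence (see [16, Theorem 2.3]). Our results hold for every such selection. The following conditions are in force throughout.

(A1) $R:X\to[0,\infty)$ is convex, $F$ is continuous, $F(x^\dagger)=y$, and $0\ne\xi\in\partial R(x^\dagger)$. We write the Bregman distance as
$$D(h):=R(x^\dagger+h)-R(x^\dagger)-\langle\xi,h\rangle .$$

(A2) The set $\{D\le1\}$ is bounded, and there are $a>1$ and $c_R\ge1$ such that
$$D(th)\le c_R|t|^aD(h)\qquad\text{for all }h\in X,\ |t|\le2 .$$

(A3) There are a bounded linear operator $A:X\to Y$ with nonclosed range $\mathcal R(A)$ and constants $c_F\ge0$, $\rho>0$ such that $\|h\|\le\rho$ implies $x^\dagger+h\in\mathcal D(F)$ and
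$$\|F(x^\dagger+h)-y-Ah\|\le c_FD(h). \tag{2.2}$$

(A4) $1\le p<\infty$, $0<\beta=\beta(\delta)=O(\delta^p)$, and $0\le\eta=\eta(\delta)=O(\beta\delta^2)$.

We study the worst-case errors
$$E_\theta(\delta):=\sup\{D(x^\delta-x^\dagger):\|y^\delta-y\|\le\theta\delta\},\qquad0<\theta\le1 .$$
The setting of [16] is $\theta=1$. In general, $1/\theta$ plays the role of the safety factor in the discrepancy principle. A lower bound for any $E_\theta$ is also one for $E_1$.

*Remark 2.1.* Condition (A2) holds for $R(x)=\frac1q\|B(x-x_*)\|_{L^q}^q$, where $1<q<\infty$ and $B$ is an isomorphic embedding of $X$ into an $L^q$-space. Indeed, with $b=B(x^\dagger-x_*)$,
$$D(h)\asymp\int|Bh|^2(|b|+|Bh|)^{q-2}, \tag{2.3}$$
so that one may take $a=\min\{q,2\}$. The $\ell^1$ and total variation penalties are excluded. Estimate (2.2) is the nonlinearity condition of [16, Remark 2.1].

By (A2) and convexity, $D(th)\le C_tD(h)$ for each real $t$, and $D(h_1+h_2)\le C(D(h_1)+D(h_2))$. Moreover, $\|h\|\le C(1+D(h))$, and $D(h)\to0$ implies $h\to0$. The functions $d_\delta(k):=D(\delta k)/\delta$ satisfy
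$$d_{s\delta}\le c_Rs^{a-1}d_\delta,\qquad0<s\le1 . \tag{2.4}$$
In particular, $d_\delta(k)\to0$ as $\delta\to0$ for fixed $k$.

From now on we write
$$y^\delta=y+\delta e,\qquad x^\delta=x^\dagger+\delta k_e,\qquad r_\delta=\|F(x^\delta)-y^\delta\|,$$
where $\|e\|\le\theta$ and the dependence of $k_e$ on $\delta$ is suppressed. Constants $C$ do not depend on $\delta$ or $e$. The first lemma adapts the segment argument of [16, Lemma 2.2].

**Lemma 2.2.** *Let (A1)–(A4) hold. There is an $\varepsilon_0>0$ with the following property for all small $\delta$. If $\gamma\ge0$, $D(\delta k)\le\varepsilon_0$ and*
$$\|Ak-e\|+c_Fd_\delta(k)\le1+(1-\theta)\gamma,$$
*then*
$$\frac{(r_\delta-\delta)_+^p}{\beta\delta}+d_\delta(k_e)+\langle\xi,k_e\rangle\le d_\delta(k)+\frac{\langle\xi,k\rangle}{1+\gamma}+C\delta . \tag{2.5}$$

*Proof.* Choose $h$ with $\langle\xi,h\rangle<0$ and $Ah\ne0$. Since $D(th)=o(t)$, we can fix $t>0$ such that $\bar x=x^\dagger+th$ satisfies $\|\bar x-x^\dagger\|\le\rho$, $R(\bar x)<R(x^\dagger)$ and $F(\bar x)\ne y$. Take $\varepsilon_0$ so small that $D(x-x^\dagger)\le\varepsilon_0$ implies $\|x-x^\dagger\|\le\rho$ and $R(x)\ge R(\bar x)$.

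Put $x=x^\dagger+\delta k/(1+\gamma)$. By (2.2) and convexity,
$$\|F(x)-y^\delta\|\le\delta\,\frac{\|Ak-e\|+\gamma\theta+c_Fd_\delta(k)}{1+\gamma}\le\delta .$$
For small $\delta$ we have $\|F(\bar x)-y^\delta\|>\delta$. Hence the segment from $x$ to $\bar x$ contains a point $x'$ with residual exactly $\delta$, and $f_\beta^\delta(x')=\beta R(x')\le\beta R(x)$. Now insert $x'$ in (2.1), subtract $\beta R(x^\dagger)$ and divide by $\beta\delta$. $\square$

The choice $k=0$, $\gamma=0$ gives
$$(r_\delta-\delta)_+^p\le\beta\big(R(x^\dagger)-R(x^\delta)+C\delta^2\big). \tag{2.6}$$
In particular, $r_\delta=O(\delta)$.

Next we need a substitute for the singular vectors that serve as noise in Hilbert space proofs. For $t>0$ define seminorms on $X$ and $Y$ by
$$N_t(k):=\inf\{\lambda>0:D(\pm tk/\lambda)\le t\},\qquad K_t(v):=\inf_{k\in X}\big(N_t(k)+\|v-Ak\|\big),$$
where the condition is imposed for both signs. With $\nu:=(1-1/a)/2$,
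$$sN_t\le N_{st}\le c_Rs^{2\nu}N_t,\qquad0<s\le1 . \tag{2.7}$$
The first inequality follows from the definition. For the second, let $D(\pm tk)\le t$ and $\lambda=c_Rs^{2\nu}$. Then $D(\pm stk/\lambda)\le c_R(s/\lambda)^at\le st$.

The idea of the next proof comes from the equivalence of the $K$- and $J$-methods of real interpolation (cf. [1, Section 3.3]).

**Lemma 2.3.** *Let (A1)–(A3) hold. There are $c>0$, numbers $t_n\to0$ and elements $b_n\in X$ with*
$$N_{t_n}(b_n)\le1,\qquad\|Ab_n\|\le1,\qquad K_{t_n}(Ab_n)\ge c .$$

*Proof.* Let $\tau>0$. There is a $v\in\mathcal R(A)$ with $\|v\|=1$ and $K_\tau(v)\ge1/3$. Otherwise, since $\{N_\tau\le1\}$ is bounded, every $v\in\mathcal R(A)$ would admit a $k$ with $\|k\|\le C_\tau\|v\|$ and $\|v-Ak\|\le\|v\|/2$. By iteration, $v$ would have a preimage of norm at most $2C_\tau\|v\|$, and $\mathcal R(A)$ would be closed.

By (2.7) and $K_t(v)\le1$, the number $S:=\sup_{t>0}t^{-\nu}K_t(v)$ is finite. Choose $t$ with $m:=K_t(v)\ge St^\nu/2$. Then $t^\nu\le6\tau^\nu$, and $K_{st}(v)\le2s^\nu m$ for all $s>0$. Fix $s<1$ with $3(1+c_R)s^\nu=1/2$, and choose $k_-,k_+$ such that
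$$N_{st}(k_-)+\|v-Ak_-\|\le3s^\nu m,\qquad N_{t/s}(k_+)+\|v-Ak_+\|\le3s^{-\nu}m .$$
By (2.7), $N_t(k_+)\le3c_Rs^\nu m$ and $N_t(k_-)\le3s^{\nu-1}m$. Therefore $k=k_--k_+$ satisfies
$$K_t(Ak)\ge m-N_t(k_+)-\|v-Ak_-\|\ge m/2,$$
while $N_t(k)$ and $\|Ak\|$ are at most $Cm$, with $C$ depending only on $a$ and $c_R$. Divide $k$ by $Cm$ and let $\tau=1/n$. $\square$

We can now determine the saturation order and, for linear problems, the solutions that attain it.

**Theorem 2.4.** *Let (A1)–(A4) hold, let $Y$ be uniformly convex, and let $0<\theta\le1$.*

(a) $\limsup_{\delta\to0}E_\theta(\delta)/\delta>0$.

(b) *If $F=A$ is linear, then $E_\theta(\delta)=O(\delta)$ if and only if $\xi\in\mathcal R(A^*)$.*

*Proof.* If $F=A$ and $\xi=A^*w$, then (2.5) with $k=0$ and (2.6) give $d_\delta(k_e)\le\|w\|\|Ak_e\|+C\delta=O(1)$. For the other assertions we may assume $\theta<1$, and we must exclude two cases:

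(I) $E_\theta(\delta)=o(\delta)$;

(II) $c_F=0$, $E_\theta(\delta)=O(\delta)$ and $\xi\notin\mathcal R(A^*)$.

In both cases $R(x^\delta)\to R(x^\dagger)$ and $c_Fd_\delta(k_e)\to0$, uniformly in $e$. Thus (2.6) and (2.2) yield
$$\|Ak_e-e\|\le1+o(1). \tag{2.8}$$
Put $W:=-\langle\xi,k_0\rangle$, where $k_0$ corresponds to $e=0$. Applying (2.5) with $\gamma=0$ to fixed elements $k$, we find
$$\liminf_{\delta\to0}W\ge W_*:=\sup\{-\langle\xi,k\rangle:\|Ak\|<1\}>0 .$$
In case (II), $W_*=\infty$ by the Hahn–Banach theorem.

Take $c,t_n,b_n$ from Lemma 2.3, with signs chosen so that $\langle\xi,b_n\rangle\ge0$. For a number $s>0$, to be fixed later, put
$$\delta=st_n,\qquad e_n=\theta Ab_n,\qquad u_n=k_0,\qquad v_n=k_{e_n}-\theta b_n .$$
By (2.8), $\|Au_n\|$ and $\|Av_n\|$ are at most $1+o(1)$. Define
$$\omega:=\limsup_{n\to\infty}\max\{d_\delta(u_n+\theta b_n),\,d_\delta(u_n+v_n)\},\qquad\kappa:=\omega\Big(\frac{c_F}{1-\theta}+\frac1{W_*}\Big).$$
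Since $d_{t_n}(\pm b_n)\le1$, Remark 2.1 shows that $\omega<\infty$. Hence $\kappa=0$ in case (II). In case (I), $\omega\le Cs^{a-1}$ for $s\le1$, so that $\kappa\to0$ as $s\to0$.

We claim that there is a $\kappa_0\in(0,1)$, independent of $s$, such that $\kappa\le\kappa_0$ implies
$$\|Au_n-Av_n\|<\theta c/2\qquad\text{for large }n. \tag{2.9}$$
First apply (2.5) with $e=e_n$, $k=u_n+\theta b_n$ and a suitable $\gamma_n=c_F\omega/(1-\theta)+o(1)$. As $\langle\xi,b_n\rangle\ge0$, this gives
$$\langle\xi,v_n\rangle\le\omega-\frac W{1+\gamma_n}+o(1)\le-W(1-\kappa-o(1)).$$
Suppose that (2.9) fails along a subsequence. By uniform convexity there is a $\lambda\in(1,2]$, depending only on $Y$ and $\theta c$, such that $k=\lambda(u_n+v_n)/2$ eventually satisfies $\|Ak\|\le1$ along it. Also $d_\delta(k)\le\omega+o(1)$. Now (2.5) with $e=0$ gives
$$-W\le\omega-\frac{\lambda W(1-\kappa-o(1))}{1+\gamma_n}+o(1).$$
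Dividing by $W$ and passing to the limit, we obtain $\lambda(1-\kappa)\le(1+\kappa)^2$. This is false for small $\kappa$, which proves the claim.

Since $e_n=A(k_{e_n}-k_0)+(Au_n-Av_n)$ and $K_{t_n}(e_n)\ge\theta c$, estimate (2.9) implies
$$N_{t_n}(k_{e_n})+N_{t_n}(k_0)\ge\theta c/2\qquad\text{for large }n. \tag{2.10}$$

In case (I), fix $s$ so small that $\kappa\le\kappa_0$. For each $\varepsilon>0$ we have $D(\pm t_nk_e/\varepsilon)\le C_{s,\varepsilon}E_\theta(st_n)=o(t_n)$. Thus $N_{t_n}(k_e)\to0$ uniformly in $e$, contrary to (2.10).

In case (II), convexity gives $N_\delta(k_e)\le C$ for all small $\delta$. By (2.7), $N_{t_n}(k_e)\le Cc_Rs^{-2\nu}$ for $s\ge1$ and large $n$. This contradicts (2.10) if $s$ is large. $\square$

*Remark 2.5.* Here and below, (2.5) is the only property of $x^\delta$ that is used. It also holds for minimizers of $R$ subject to $\|F(x)-y^\delta\|\le\delta$, that is, for the residual method [9]. It therefore holds for minimizers of (1.2) with residual exactly $\delta$. All our results apply to these methods whenever they are well defined. In particular, for this form of the discrepancy principle in Hilbert spaces, saturation requires neither the range invariance nor the source condition of [13]. The sequential discrepancy principle, which [13] also covers, is not treated here.

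**3. Enhanced rates in arbitrary data spaces.** We now drop uniform convexity and add the source condition under which the rate $O(\delta)$ is usually proved.

(A5) $\mathcal R(A)$ is dense in $Y$, and $\xi=A^*w$ with $w\in Y^*$ and $c_F\|w\|<1$. Estimate (2.2) also holds whenever $x=x^\dagger+h\in\mathcal D(F)$ satisfies $R(x)\le R(x^\dagger)+\rho$ and $\|F(x)-y\|\le\rho$.

Given $e$, we call $k$ *feasible* if $\|Ak-e\|\le1$, and we put
$$\ell(k):=\|w\|+\langle w,Ak-e\rangle,\qquad g(\delta,e):=\inf\{d_\delta(k)+\ell(k):k\text{ feasible}\}.$$
Note that $0\le\ell\le2\|w\|$ on the feasible set. Further, let
$$\sigma(\delta):=(\beta\delta)^{1/p}+\delta^2=O(\delta^{1+1/p}),\qquad H(\delta):=\frac{E_\theta(\delta)+\sigma(\delta)}\delta .$$
The next lemma shows that $g$ controls the error and that the error controls the increments of $g$.

**Lemma 3.1.** *Let (A1)–(A5) hold and let $\theta<1$. There is an $m\in\mathbf N$ such that, for all small $\delta$ and all $\|e\|\le\theta$,*
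$$d_\delta(k_e)\le C\big(g(\delta,e)+\sigma(\delta)/\delta\big), \tag{3.1}$$
$$g(2\delta,e)\le g(\delta,e)+CH(2^{-m}\delta). \tag{3.2}$$
*If $c_F=0$, then (3.1) also holds for $\theta=1$.*

*Proof.* By (2.6) and (A5), estimate (2.2) applies at $x^\delta$. Hence
$$R(x^\delta)-R(x^\dagger)\ge(1-c_F\|w\|)D(\delta k_e)-\|w\|(r_\delta+\delta)\ge-C\delta .$$
Using (2.6) again, we get $(r_\delta-\delta)_+\le C\sigma(\delta)$. Therefore
$$\|Ak_e-e\|\le1+\chi,\qquad\chi:=C\sigma(\delta)/\delta+c_Fd_\delta(k_e). \tag{3.3}$$

For feasible $k$ we use (2.5) with $\gamma=c_Fd_\delta(k)/(1-\theta)$, or with $\gamma=0$ if $c_F=0$. Since $|\langle\xi,k\rangle|\le2\|w\|$ and $\ell-\xi$ is constant, there is a $C_1\ge1$ with
$$d_\delta(k_e)+\ell(k_e)\le C_1d_\delta(k)+\ell(k)+C\delta . \tag{3.4}$$
The restriction $D(\delta k)\le\varepsilon_0$ may be omitted. If it fails, then $d_\delta(k)\ge2\|w\|\ge\ell(0)$ for small $\delta$, and (3.4) follows from the case $k=0$. As $\ell(k_e)\ge-\|w\|\chi$ and $c_F\|w\|<1$, we obtain (3.1).

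Now let $\gamma=\chi/(1-\theta)\le CH(\delta)$ and $\bar k=k_e/(1+\gamma)$. By (3.3), $\bar k$ is feasible, and
$$\ell(\bar k)-\ell(k_e)=-\gamma\langle w,A\bar k\rangle\le2\gamma\|w\| .$$
By (2.4) we can choose $m$ such that $C_1d_\delta\le d_{2^m\delta}$ for all $\delta$. Then (3.4) yields $\ell(\bar k)\le g(2^m\delta,e)+CH(\delta)$. Since $d_{2^{m+1}\delta}(\bar k)\le Cd_\delta(k_e)\le CH(\delta)$, it follows that
$$g(2^{m+1}\delta,e)\le g(2^m\delta,e)+CH(\delta).$$
Replacing $\delta$ by $2^{-m}\delta$ gives (3.2). $\square$

Let $D^*$ denote the convex conjugate of $D$.

**Lemma 3.2.** *Let (A1)–(A5) hold and let $\|e\|<1$. Then $g(\delta,e)\to0$ as $\delta\to0$, and*
$$g(\delta,e)=\sup_{z\in Y^*}\big\{\|w\|+\langle z,e\rangle-\|w+z\|-D^*(A^*z)/\delta\big\}. \tag{3.5}$$

*Proof.* Since $\mathcal R(A)$ is dense, there are feasible $k$ with $\ell(k)$ arbitrarily small. Together with (2.4), this proves the first assertion.

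Let $P(v)=\|w\|+\langle w,v-e\rangle$ if $\|v-e\|\le1$, and $P(v)=\infty$ otherwise. As $P$ is continuous at $0=A0$, Fenchel duality [4, Chapter III] gives
$$g(\delta,e)=\sup_z\{-d_\delta^*(A^*z)-P^*(-z)\}.$$
Here $d_\delta^*=D^*/\delta$ and $P^*(-z)=\|w+z\|-\|w\|-\langle z,e\rangle$. $\square$

Define
$$\psi(z):=\|w\|+\theta\|z\|-\|w+z\|,\qquad\Gamma(\delta):=\sup_{z\in Y^*}\{\psi(z)-D^*(A^*z)/\delta\}.$$
The triangle inequality gives
$$\psi(z)\le2\|w\|-(1-\theta)\|z\| . \tag{3.6}$$
For $\theta<1$, formula (3.5) shows that $\Gamma(\delta)=\sup_{\|e\|\le\theta}g(\delta,e)$. We sum (3.2) over dyadic noise levels with $e$ fixed, use $g(\delta,e)\to0$, and then take the supremum over $e$. Together with (3.1), this gives for small $\delta$
$$\frac{E_\theta(\delta)}\delta\le C\Big(\Gamma(\delta)+\frac{\sigma(\delta)}\delta\Big),\qquad\Gamma(\delta)\le C\sum_{j=1}^\infty H(2^{-j}\delta). \tag{3.7}$$

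These estimates identify the enhanced rates.

**Theorem 3.3.** *Let (A1)–(A5) hold, let $\theta<1$ and $1<\mu\le2$, and assume also that $\beta=O(\delta^{\mu p-1})$. Then $E_\theta(\delta)=O(\delta^\mu)$ if and only if there is a constant $C$ with*
$$\|w\|+\theta\|z\|\le\|w+z\|+C\,D^*(A^*z)^{1-1/\mu}\qquad\text{for all }z\in Y^* . \tag{3.8}$$

*Proof.* We have $\sigma(\delta)=O(\delta^\mu)$. By (3.7), the rate is equivalent to $\Gamma(\delta)=O(\delta^{\mu-1})$. Since $\Gamma\le2\|w\|$, this means that
$$\psi(z)\le C\delta^{\mu-1}+D^*(A^*z)/\delta\qquad\text{for all }z\text{ and all }\delta>0 .$$
The infimum of the right-hand side over $\delta$ is a constant multiple of $D^*(A^*z)^{1-1/\mu}$. $\square$

The single choice $\beta=\delta^{2p-1}$ is admissible for all $\mu$. Variational inequalities for the source element were introduced in [8]. The condition used there involves a subgradient at $w$, whereas (3.8) requires the dual norm to have a corner at $w$ in the directions that $A^*$ nearly annihilates. For $Y^*=\ell^1$ it has the form of the inequalities known from $\ell^1$-regularization [2, 6]. Adaptation to smoothness by sup-norm constraints has been observed in nonparametric regression [10].

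We now separate the geometry from the operator. We call $w\in Y^*$ *$\theta$-flat* if
$$\limsup_{n\to\infty}\big(\|w\|+\theta\|z_n\|-\|w+z_n\|\big)\le0$$
for every weak* null sequence $\{z_n\}$ in $Y^*$. This property does not involve $X$, $F$ or $R$.

**Theorem 3.4.** *Let (A1)–(A5) hold and let $\theta<1$.*

(a) *If $w$ is $\theta$-flat, then $E_\theta(\delta)=o(\delta)$.*

(b) *If $w$ is not $\theta$-flat and $A$ is compact, then $\sum_{j\ge J}2^jE_\theta(2^{-j})=\infty$ for every $J$. In particular, neither $E_\theta$ nor $E_1$ is $O(\delta^\mu)$ for any $\mu>1$.*

*Proof.* (a) By (3.7) it suffices to show that $\Gamma(\delta)\to0$. Otherwise there are $\varepsilon>0$, $\delta_n\to0$ and $z_n$ with
$$\psi(z_n)\ge\varepsilon+D^*(A^*z_n)/\delta_n .$$
Since $D^*\ge0$, estimate (3.6) shows that $\{z_n\}$ is bounded and $D^*(A^*z_n)\to0$. For $k\in X$ and $t>0$,
$$\langle z_n,Ak\rangle\le D^*(A^*z_n)/t+d_t(k).$$
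Letting $n\to\infty$ and then $t\to0$, for both $k$ and $-k$, we get $\langle z_n,Ak\rangle\to0$. As $\mathcal R(A)$ is dense, $\{z_n\}$ is weak* null. This contradicts flatness.

(b) There is a weak* null sequence with $\psi(z_n)\ge\varepsilon>0$. By compactness, $\|A^*z_n\|\to0$. The bound $\|h\|\le C(1+D(h))$ gives $D^*(\zeta)\le C\|\zeta\|$ for small $\zeta$. Hence $\Gamma(\delta)\ge\varepsilon$ for every $\delta$. By (3.7), no tail of $\sum_jH(2^{-j})$ converges, whereas $\sum_j2^j\sigma(2^{-j})$ does. $\square$

The norm of a separable space $Y$ is called *$\theta$-Lipschitz weak\* Kadec–Klee* [7, Definition 2.3] if
$$\limsup\|w+z_n\|\ge\|w\|+\theta\limsup\|z_n\|$$
for all $w\in Y^*$ and all weak* null sequences $\{z_n\}$. Passing to subsequences, one sees that this holds exactly when every $w$ is $\theta$-flat. By [7, Theorem 2.4], which builds on Kalton and Werner [14], such a space is, for every $\varepsilon>0$, within Banach–Mazur distance $\theta^{-2}+\varepsilon$ of a subspace of $c_0$. This leads to the answer to our question.

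**Theorem 3.5.** *Let $Y$ be separable and infinite-dimensional, let $0<\theta<1$, and let $p,\beta,\eta$ satisfy (A4). The following are equivalent.*

(i) *$E_\theta(\delta)=o(\delta)$ for every problem with data space $Y$ that satisfies (A1)–(A5).*

(ii) *The same holds for those problems in which $X=\ell^2$, $R(x)=\frac12\|x\|^2$, and $F=A$ is linear and compact.*

(iii) *The norm of $Y$ is $\theta$-Lipschitz weak\* Kadec–Klee.*

*Moreover, $Y$ has an equivalent norm with these properties if and only if it is isomorphic to a subspace of $c_0$.*

*Proof.* Theorem 3.4(a) shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. Then there are $w\ne0$, $\varepsilon>0$ and a weak* null sequence with $\psi(z_n)\ge4\varepsilon$. Fix $u\in Y$ with $\|u\|\le1$ and $\|w\|+\langle w,u\rangle\le\varepsilon/2$.

We construct $v_1,v_2,\ldots\in Y$ inductively. For odd $j$, let $v_j$ run through a dense subset of the unit ball. For even $j$, choose a member $\zeta_j$ of $\{z_n\}$ with $|\langle\zeta_j,v_i\rangle|\le2^{-j}$ for all $i<j$. Then choose $e_j$ with
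$$\|e_j\|\le\theta,\qquad\langle\zeta_j,e_j\rangle\ge\theta\|\zeta_j\|-\varepsilon,$$
and put $v_j=e_j+u$.

Let $\phi_j$ be the unit vectors of $\ell^2$, and define $A\phi_j=2^{-j}v_j$ and $x^\dagger=A^*w$. Then $A$ is compact with dense range, and (A1)–(A5) hold with $c_F=0$. Since $\{z_n\}$ is bounded,
$$D^*(A^*\zeta_j)=\tfrac12\sum_i4^{-i}\langle\zeta_j,v_i\rangle^2\le C_24^{-j}$$
with $C_2$ independent of $j$. Formula (3.5) with $z=\zeta_j$, and the feasible element $k=2^j\phi_j$, give
$$3\varepsilon-\frac{C_2}{4^j\delta}\le g(\delta,e_j)\le\frac{4^j\delta}2+\frac\varepsilon2 .$$
Fix $N\in\mathbf N$ with $2^{-N}\max\{1,C_2\}\le\varepsilon$. Then $g(2^N4^{-j},e_j)\ge2\varepsilon$ and $g(2^{-N}4^{-j},e_j)\le\varepsilon$. Applying (3.2) $2N$ times, we obtain for all large even $j$
$$\varepsilon\le2NC\sup\{H(\delta):\delta\le2^N4^{-j}\}.$$
As $\sigma(\delta)=o(\delta)$, assertion (ii) fails.

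In the last statement, necessity is the theorem of [7] quoted above. For sufficiency we recall the standard argument. Let $Y\subset c_0$ and let $\{z_n\}$ be weak* null. Take norm-preserving extensions $\tilde w_n\in\ell^1$ of $w+z_n$. Every subsequence has a further one converging coordinatewise to an extension $\tilde w$ of $w$. Along it,
$$\|w+z_n\|=\|\tilde w\|_1+\|\tilde w_n-\tilde w\|_1+o(1)\ge\|w\|+\|z_n\|+o(1).$$
Hence (iii) holds. $\square$

Outside this class, there are many source elements to which Theorem 3.4(b) applies.

**Corollary 3.6.** *Let $Y$ be separable and infinite-dimensional, let $0<\theta<1$, and let $\Omega\subset Y^*$ be the set of elements that are not $\theta$-flat. Then $\Omega$ is open. It is nonempty if $Y$ does not embed isomorphically in $c_0$, dense if $Y$ is reflexive, and equal to $Y^*\setminus\{0\}$ if $Y=L^1[0,1]$ or $Y=C[0,1]$.*

*Proof.* Replacing $w$ by $w'$ changes $\psi$ by at most $2\|w-w'\|$, so $\Omega$ is open. If $\Omega$ is empty, then $Y$ embeds in $c_0$ by Theorem 3.5.

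If $Y$ is reflexive, the norm of $Y^*$ is Fréchet differentiable on a dense set [17, Chapter 2]. Let $u\in Y$ be its derivative at such a point $w$, and let $\{z_n\}$ be normalized and weak* null. Then $\psi(tz_n)=\theta t-t\langle z_n,u\rangle+o(t)$, uniformly in $n$. Fixing a small $t>0$ shows that $w\in\Omega$.

For $0\ne w\in L^\infty[0,1]$, take $z_n=-w\mathbf 1_{I_n}$, where $I_n\subset\{|w|\ge\|w\|/2\}$ and $0<|I_n|\to0$. Then $\psi(z_n)\ge\theta\|w\|/2$.

For a measure $w\ne0$, partition $[0,1]$ into $n$ equal intervals. Form $w_n$ by moving the mass of each interval to one of its points that is not an atom of $w$. Then $z_n=w_n-w$ is weak* null and $\|w_n\|\le\|w\|\le\|z_n\|$. Thus $\psi(z_n)\ge\theta\|w\|$. $\square$

*Example 3.7.* Exceptional source elements can exist in reflexive spaces, and the safety factor can change the order of convergence. Let $0<c\le1$, and equip $Y=\mathbf R\times\ell^2$ with the norm whose dual is
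$$\|(z_0,z')\|=\max\{\|z'\|_2,\ |z_0|+c\|z'\|_2\}.$$
Let $F=A:\ell^2\to Y$ be compact with dense range, and suppose that $Av=(1,0)$ for some $v$. Take $R(x)=\frac12\|x\|^2$, $w=(1,0)$, $x^\dagger=A^*w$ and $\beta=\delta^{2p-1}$.

First let $c<1$. For $\theta\le c$ we have $\psi(z)\le2|z_0|\le2\|v\|\|A^*z\|$, so that $E_\theta(\delta)=O(\delta^2)$ by Theorem 3.3. For $c<\theta<1$ we have $\psi((0,\phi_n))=\theta-c>0$, and Theorem 3.4 excludes every rate $O(\delta^\mu)$ with $\mu>1$.

Now let $c=\theta=1$, so that $\|(e_0,e')\|=\max\{|e_0|,\|e'\|_2\}$. The element $k=(e_0-1)v$ is feasible and $\ell(k)=0$. Hence (3.1) gives $E_1(\delta)=O(\delta^2)$. Thus uniform convexity in Theorem 2.4 cannot be replaced by reflexivity, which is all that [16] assumes of $Y$.

**4. Application to nonlinear integral equations.** We return to the spaces of [16, Section 3]. Let $X=W_0^{1,q}[0,1]$ with $\|x\|=\|x'\|_{L^q}$ and $1<q\le2$, let $Y=L^r[0,1]$ with $1<r<\infty$, and put
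$$F(x)(t):=\int_0^1\Phi(s,t,x(s))\,ds,\qquad R(x):=\tfrac1q\|x-x_*\|^q .$$
We assume that $\Phi$ and $\partial_3\Phi$ are continuous and that $\partial_3\Phi$ is locally Lipschitz in its third variable, uniformly in $s$ and $t$. Let $x^\dagger\ne x_*$, and choose the parameters according to (A4).

Condition (A1) is clear, and (A2) holds by Remark 2.1. From (2.3) and Hölder's inequality,
$$\|h\|^2\le C\,D(h)\,(\|x^\dagger-x_*\|+\|h\|)^{2-q}.$$
For $\|h\|\le1$, the Taylor remainder of $F$ is at most $C\|h\|_{L^\infty}^2\le C\|h\|^2$. Thus (2.2) holds with
$$(Ah)(t)=\int_0^1\partial_3\Phi(s,t,x^\dagger(s))\,h(s)\,ds .$$
This operator is compact, because $X$ embeds compactly in $C[0,1]$. Hence (A3) holds as soon as $A$ has infinite rank, and Theorem 2.4 then excludes the rate $o(\delta)$.

Let $G(s,t)=\min\{s,t\}-st$, and let $T$ be the integral operator with this kernel. For the Hammerstein example of [16], $\Phi(s,t,u)=G(s,t)u^3$, we have $Ah=3T((x^\dagger)^2h)$. Since $T$ is injective, $A$ has infinite rank unless $x^\dagger=0$. Consequently,
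$$\limsup_{\delta\to0}E_1(\delta)/\delta>0\qquad\text{for every }x^\dagger\notin\{0,x_*\}.$$
For these solutions, no amount of smoothness improves the rate obtained in [16].

For the linear kernel $\Phi(s,t,u)=G(s,t)u$, Theorem 2.4(b) also identifies the solutions that attain this rate. Let $v=(x^\dagger-x_*)'$ and $1/r+1/r_*=1$. Then $\xi=-(|v|^{q-1}\operatorname{sgn}v)'$ and $\mathcal R(A^*)=T(L^{r_*})$. Therefore $E_1(\delta)=O(\delta)$ holds if and only if
$$\big(|v|^{q-1}\operatorname{sgn}v\big)'\in W^{2,r_*}\cap W_0^{1,r_*}.$$
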